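# A SHORT PROOF OF THE SUBDIFFERENTIAL CHARACTERISATION OF QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Luc's theorem that, for a lower semicontinuous function on a Banach space, quasiconvexity is equivalent to quasimonotonicity of the Clarke–Rockafellar subdifferential. The proof applies Ekeland's principle once, to a function of two variables, and uses no mean value theorem and no sum rule.

## 1. INTRODUCTION

A differentiable function is quasiconvex exactly when there are no two points at each of which it has positive slope towards the other. Luc [10] extended this criterion to all lower semicontinuous functions from a Banach space to $\mathbb R\cup\{+\infty\}$, with Clarke–Rockafellar subgradients in place of gradients. The difficult half is to produce two offending subgradients when the function is not quasiconvex. Luc obtains them by applying twice a variant of Zagrodny's approximate mean value theorem [14].

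The simplest earlier proof known to us is that of Aussel, Corvellec and Lassonde [2], where the mean value theorem yields a "three points lemma", again applied twice. For extensions to other subdifferentials see [1, 3, 4, 12]. In this scheme the mean value theorem carries most of the work: one solves a sequence of penalised problems, applies a sum rule to each, and estimates the resulting subgradients in the limit. Ivanov and Zlateva [8] replace it by barrier functions in the related characterisation of convexity, but they too need a sum rule and sequences of subgradients.

Our purpose is to prove Luc's theorem, under its original hypotheses, without these steps. We find both points at once, by approximately minimising
$$f(u)+f(v)+k\max\{d(u),d(v)\}+2\varepsilon\|u-v\|,$$
where $d$ is the distance to a segment on which quasiconvexity fails. The constants $k$ and $\varepsilon$ are chosen once. Because of the maximum, the penalty falls whenever either point moves towards the other, and so $f$ must rise. We quote only Ekeland's principle and the fact that the generalised subderivative is the support function of the subdifferential.

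Several ingredients are borrowed. Penalising by the distance to a segment comes from [14], and the use of a small ball on which $f$ is large comes from [10, 2]. Doubling the variables is a familiar device in the theory of viscosity solutions [6]. The easy implications are proved as in [10]. What appears to be new is the coupling through the maximum, and with it Lemma 3.2.

Section 2 contains the definitions and the two quoted facts. The theorem is proved in Section 3. In Section 4 the same lemma gives Luc's second characterisation, by directional derivatives on a topological vector space.

## 2. QUASIMONOTONE MAPS AND BIFUNCTIONS

Let $X$ be a real topological vector space with dual $X'$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if $f(b)\leqslant\max\{f(a),f(c)\}$ whenever $b$ lies on the segment $[a,c]$.

DEFINITION 2.1 ([10]): A set valued map $F$ from $X$ to $X'$ is *quasimonotone* if there are no $x,y\in X$, $x^*\in F(x)$, $y^*\in F(y)$ with
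$$\langle x^*,y-x\rangle>0\quad\text{and}\quad\langle y^*,x-y\rangle>0.$$
A bifunction $H:X\times X\to\mathbb R\cup\{\pm\infty\}$ is *quasimonotone* if there are no $x,y\in X$ with $H(x;y-x)>0$ and $H(y;x-y)>0$.

Now let $X$ be a Banach space, let $B(x,r)$ denote the closed ball with centre $x$ and radius $r$, and let $f$ be lower semicontinuous. Where $f(x)$ is finite, the Clarke–Rockafellar subderivative and subdifferential are
$$f^\uparrow(x;v)=\sup_{\delta>0}\ \limsup_{\substack{(z,\alpha)\to(x,f(x)),\ \alpha\geqslant f(z)\\ t\downarrow0}}\ \inf_{u\in B(v,\delta)}\frac{f(z+tu)-\alpha}{t},$$
$$\partial f(x)=\{x^*\in X':\langle x^*,v\rangle\leqslant f^\uparrow(x;v)\text{ for all }v\in X\}.$$
Where $f(x)=+\infty$ we put $f^\uparrow(x;\cdot)=-\infty$ and $\partial f(x)=\emptyset$.

We use the following two standard facts.

**(E)** (Ekeland [7].) *Let $\Phi:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below on a complete metric space $(M,\rho)$, let $\Phi(z_0)$ be finite, and let $\varepsilon>0$. Then some $z\in M$ satisfies $\Phi(z)\leqslant\Phi(z_0)$ and minimises $\Phi+\varepsilon\rho(\cdot,z)$ over $M$.*

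**(S)** (Rockafellar [13, Theorem 4]; see also [5, Section 2.9].) *If $f(x)$ is finite and $f^\uparrow(x;0)>-\infty$, then $f^\uparrow(x;v)=\sup\{\langle x^*,v\rangle:x^*\in\partial f(x)\}$ for every $v\in X$.*

Fact (S) concerns a single point. It is the Hahn–Banach theorem applied to the lower semicontinuous sublinear function $f^\uparrow(x;\cdot)$.

## 3. SUBDIFFERENTIALS OF QUASICONVEX FUNCTIONS

In this section $X$ is a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. The first lemma is a form of Fermat's rule.

LEMMA 3.1. *Let $g:X\to\mathbb R$ be convex and continuous, and let $x$ be a local minimiser of $f+g$ with $f(x)$ finite. If $g(y)<g(x)$, then $\langle x^*,y-x\rangle>0$ for some $x^*\in\partial f(x)$.*

PROOF: Fix $v\in X$ and $\delta>0$. For all small $t\in(0,1)$ and all $u\in B(v,\delta)$, minimality and convexity give
$$\frac{f(x+tu)-f(x)}{t}\geqslant\frac{g(x)-g(x+tu)}{t}\geqslant g(x)-g(x+u).\tag{1}$$
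Taking $(z,\alpha)=(x,f(x))$ in the definition of $f^\uparrow$ and letting $\delta\downarrow0$, we get $f^\uparrow(x;v)\geqslant g(x)-g(x+v)$. Hence $f^\uparrow(x;0)\geqslant0$ and $f^\uparrow(x;y-x)>0$, and (S) applies. □

The second lemma is the heart of the proof. It involves no derivatives.

LEMMA 3.2. *If $f$ is not quasiconvex, there are points $x,y$ at which $f$ is finite and convex Lipschitz functions $g,h:X\to\mathbb R$ such that $x$ is a local minimiser of $f+g$, $y$ is a local minimiser of $f+h$, and*
$$g(y)<g(x),\qquad h(x)<h(y).$$

PROOF: Choose $a,c\in X$, $b\in(a,c)$ and $\eta>0$ with $f(b)>\max\{f(a),f(c)\}+2\eta$; the value $f(b)=+\infty$ is allowed. We may assume that $a$ minimises $f$ on $[a,b]$ and $c$ minimises $f$ on $[b,c]$, since replacing them by such minimisers preserves these conditions. Consider the closed sets
$$A=[a,b]+B(0,r),\qquad C=[b,c]+B(0,r).$$
A ball that meets both $[a,b]$ and $[b,c]$ contains $b$, so $A\cap C=B(b,r)$. By lower semicontinuity and the compactness of segments, we can fix $r>0$ so small that
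$$f>f(a)-\eta\ \text{ on }A,\qquad f>f(c)-\eta\ \text{ on }C,\tag{2}$$
$$f>\max\{f(a),f(c)\}+2\eta\ \text{ on }A\cap C.\tag{3}$$

Let $d$ be the distance to $[a,c]$, a convex Lipschitz function. Put $k=3\eta/r$, $\varepsilon=\eta/(2\|a-c\|)$ and
$$p(u,v)=k\max\{d(u),d(v)\}+2\varepsilon\|u-v\|,$$
$$\Phi(u,v)=\big(f(u)-f(a)\big)+\big(f(v)-f(c)\big)+p(u,v).$$
On $A\times C$ the function $\Phi$ is lower semicontinuous and, by (2), bounded below. Moreover $\Phi(a,c)=\eta$. By (E), there is $(x,y)\in A\times C$ with $\Phi(x,y)\leqslant\eta$ and
$$\Phi(x,y)\leqslant\Phi(u,v)+\varepsilon\|u-x\|+\varepsilon\|v-y\|\quad\text{for all }(u,v)\in A\times C.\tag{4}$$

The first two summands of $\Phi(x,y)$ exceed $-\eta$, and the third is nonnegative. Since their sum is at most $\eta$,
$$f(x)<f(a)+2\eta,\qquad f(y)<f(c)+2\eta,\qquad p(x,y)<3\eta.$$
The first two inequalities and (3) show that $x\notin C$ and $y\notin A$; in particular $x\neq y$. The third gives $d(x)<r$ and $d(y)<r$. Thus $x$ is at distance less than $r$ from a point of $[a,c]$, and that point lies in $[a,b]$ because $x\notin C$. So $x$ is interior to $A$. Likewise $y$ is interior to $C$.

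Define the convex Lipschitz functions
$$g(u)=p(u,y)+\varepsilon\|u-x\|,\qquad h(v)=p(x,v)+\varepsilon\|v-y\|.$$
By (4) with $v=y$, the point $x$ minimises $f+g$ on $A$. By (4) with $u=x$, the point $y$ minimises $f+h$ on $C$. Finally,
$$g(x)-g(y)=k\big(\max\{d(x),d(y)\}-d(y)\big)+\varepsilon\|x-y\|>0,\tag{5}$$
and symmetrically $h(y)-h(x)>0$. □

THEOREM 3.3 (Luc [10]). *For a lower semicontinuous function $f$ from a real Banach space to $\mathbb R\cup\{+\infty\}$, the following are equivalent:*

(i) *$f$ is quasiconvex;*

(ii) *the bifunction $f^\uparrow$ is quasimonotone;*

(iii) *the map $\partial f$ is quasimonotone.*

PROOF: (i) ⇒ (ii). Suppose that $f^\uparrow(x;y-x)>0$ and $f^\uparrow(y;x-y)>0$. The infimum in the definition of $f^\uparrow$ can only increase as $\delta$ decreases, so one $\delta>0$ serves for both inequalities. We obtain $x'\in B(x,\delta/2)$, $y'\in B(y,\delta/2)$ and $s,t\in(0,1)$ such that
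$$f(x'+tu)>f(x')\ \text{ for all }u\in B(y-x,\delta),$$
$$f(y'+sv)>f(y')\ \text{ for all }v\in B(x-y,\delta).$$
Take $u=y'-x'$ and $v=x'-y'$. By quasiconvexity the first inequality forces $f(y')>f(x')$ and the second forces $f(x')>f(y')$, a contradiction.

(ii) ⇒ (iii). This is immediate from the definition of $\partial f$.

(iii) ⇒ (i). If $f$ is not quasiconvex, take $x,y,g,h$ from Lemma 3.2. Lemma 3.1 gives $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ with $\langle x^*,y-x\rangle>0$ and $\langle y^*,x-y\rangle>0$. So $\partial f$ is not quasimonotone. □

Formula (5) shows why the maximum is used. With the penalty $k\,d(u)+k\,d(v)$, its first term would be $k(d(x)-d(y))$, which has the wrong sign at one of the two points unless $d(x)=d(y)$.

Since Lemma 3.2 mentions no subdifferential, it also serves for others, even those with only an approximate Fermat rule. Below, $\partial g$ is the subdifferential of convex analysis.

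COROLLARY 3.4. *Let $X$ and $f$ be as in Theorem 3.3, and let $F$ be a set valued map from $X$ to $X'$ with the following property. Whenever $g$ is convex and Lipschitz, $x$ is a local minimiser of $f+g$ with $f(x)$ finite, and $\delta>0$, there are $x',x''\in B(x,\delta)$, $x^*\in F(x')$ and $q^*\in\partial g(x'')$ with $\|x^*+q^*\|\leqslant\delta$. If $F$ is quasimonotone, then $f$ is quasiconvex.*

PROOF: Otherwise take $x,y,g,h$ from Lemma 3.2, and let $L$ be a Lipschitz constant of $g$. The property gives $x',x'',x^*,q^*$ for $(x,g)$, and likewise $y'\in B(y,\delta)$ and $y^*\in F(y')$ for $(y,h)$. We have $\|q^*\|\leqslant L$ and $\|(y'-x')-(y-x'')\|\leqslant3\delta$, while
$$-\langle q^*,y-x''\rangle\geqslant g(x'')-g(y)\geqslant g(x)-g(y)-L\delta.$$
Therefore
$$\langle x^*,y'-x'\rangle\geqslant g(x)-g(y)-4L\delta-\delta\big(\|y-x\|+2\delta\big),$$
which is positive for small $\delta$. Symmetrically $\langle y^*,x'-y'\rangle>0$ for small $\delta$, contrary to quasimonotonicity. □

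The property holds for every subdifferential satisfying the separation principle of [9]. It also holds for the Fréchet subdifferential on an Asplund space [11, Theorem 2.33], so we recover the corresponding implication of [4, Theorem 2.2].

## 4. DIRECTIONAL DERIVATIVES

Let $X$ now be any real topological vector space. Where $f(x)$ is finite, write $f'_-(x;v)$ and $f'_+(x;v)$ for the lower and upper limits of $(f(x+tv)-f(x))/t$ as $t\downarrow0$. Where $f(x)=+\infty$, give both the value $-\infty$.

THEOREM 4.1 (Luc [10]). *For a lower semicontinuous function $f$ from a real topological vector space to $\mathbb R\cup\{+\infty\}$, the following are equivalent:*

(i) *$f$ is quasiconvex;*

(ii) *$f'_+$ is quasimonotone;*

(iii) *$f'_-$ is quasimonotone.*

PROOF: If $f$ is quasiconvex and $f(y)\leqslant f(x)$, then $f\leqslant f(x)$ on $[x,y]$, so $f'_+(x;y-x)\leqslant0$. Thus (i) implies (ii). Since $f'_-\leqslant f'_+$, (ii) implies (iii).

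If $f$ is not quasiconvex, neither is its restriction to some line. That restriction is a lower semicontinuous function of a real variable, so Lemma 3.2 applies to it and gives $x,y,g,h$ on the line. Inequality (1) with $u=y-x$ yields $f'_-(x;y-x)\geqslant g(x)-g(y)>0$. Symmetrically $f'_-(y;x-y)>0$. Hence (iii) implies (i). □
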